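\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}

\title[A short proof for the compositional gradient flow]
{A short convergence proof for the perturbed compositional gradient flow:
Averaging and normal deviations by decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The perturbed compositional gradient flow is a fast--slow system of stochastic
differential equations that models stochastic compositional gradient descent.
Hu and Li showed that its slow motion follows an averaged ordinary differential
equation and that the rescaled deviation has a Gaussian limit. We give a short
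proof of both results. Up to a negligible error, the fast motion is an explicit
function of the slow motion and of one autonomous Ornstein--Uhlenbeck process.
After this substitution the deviation is the image of an approximate martingale
under a Lipschitz map, and the results follow from Gronwall's inequality and the
martingale central limit theorem. No Poisson equation with a parameter is needed,
and the noise may be degenerate. We also correct the published formulas for the
limiting covariances.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the \emph{perturbed compositional gradient flow} of Hu and Li \cite{HL},
\begin{equation}\label{flow}
\left\{\begin{array}{ll}
dy=-\eps\,(y-B_1(x))\,dt+\eps\,\Sigma_1(x)\,dW^1_t, & y(0)=y_0\in\R^m,\\[2pt]
dx=\eta\,B_2(x,y)\,dt+\eta\,\Sigma_2(x,y)\,dW^2_t, & x(0)=x_0\in\R^n.
\end{array}\right.
\end{equation}
The step sizes $\eps,\eta$ lie in $(0,1]$, and $W^1,W^2$ are independent standard
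Brownian motions of dimensions $m$ and $n$. In \cite{HL} the coefficients come from
random, compactly supported $C^4$ maps $g_w:\R^n\to\R^m$ and $f_v:\R^m\to\R$. Namely,
\[
B_1(x)=\E\, g_w(x),\qquad B_2(x,y)=-\E\,\widetilde\nabla g_w(x)\nabla f_v(y),
\]
where $\widetilde\nabla g_w$ is the transposed Jacobian, and
$A_1=\Sigma_1\Sigma_1^T$, $A_2=\Sigma_2\Sigma_2^T$ are the covariance matrices of the
two random vectors under the expectations. Our standing assumption is only that
\begin{itemize}
\item[(H1)] $B_1,B_2,\Sigma_1,\Sigma_2$ are bounded and Lipschitz continuous.
\end{itemize}
The normal deviations need one more assumption, (H2) below.
Appendix \ref{app} checks both in the setting of \cite{HL}.

\subsection{The two time scales and the averaged motion.}
Put
\[
\delta=\eta/\eps,\qquad \sigma=\sqrt{\eps/2}\;\Sigma_1 .
\]
With rescaled Brownian motions, the pair $(X_t,Y_t)=(x(t/\eta),y(t/\eta))$ solves
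\begin{equation}\label{system}
\left\{\begin{array}{ll}
dY_t=-\delta^{-1}(Y_t-B_1(X_t))\,dt+\sqrt{2/\delta}\;\sigma(X_t)\,dW^1_t, & Y_0=y_0,\\[2pt]
dX_t=B_2(X_t,Y_t)\,dt+\sqrt\eta\;\Sigma_2(X_t,Y_t)\,dW^2_t, & X_0=x_0.
\end{array}\right.
\end{equation}
Let $\gamma$ be the standard Gaussian measure on $\R^m$. If $X$ is frozen at $x$, the
invariant law $\mu^{x,\eps}$ of $Y$ is the image of $\gamma$ under the affine map
\[
z\mapsto\phi(x,z)=B_1(x)+\sigma(x)z .
\]
We write the slow coefficients in the variable $z$,
\[
F(x,z)=B_2(x,\phi(x,z)),\qquad G(x,z)=\Sigma_2(x,\phi(x,z)),
\]
and denote integration against $\gamma(dz)$ by a bar. Thus
$\overline F(x)=\int B_2(x,y)\,\mu^{x,\eps}(dy)$, and the \emph{averaged motion} is
the solution of
\[
dX^\eps_t=\overline F(X^\eps_t)\,dt,\qquad X^\eps_0=x_0 .
\]
Proposition \ref{prop1} is the averaging principle
\[
\E\sup_{t\le T}|X_t-X^\eps_t|^2\le C\Big(\frac{\eta^2}{\eps^2}+\eta\Big),
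\]
with $C$ independent of $\eps$ and $\eta$. This is the sharper of the two bounds in
\cite{HL} (Lemma 3.5 there), now with the supremum inside the expectation.

\subsection{Normal deviations and the method of proof.}
Suppose in addition that
\begin{itemize}
\item[(H2)] $\overline F$ is continuously differentiable, with Jacobian matrix $M$.
\end{itemize}
Proposition \ref{prop2} states that, for fixed $\eps$ and $\eta\to0$, the process
\[
Z_t=\frac{X_t-X^\eps_t}{\sqrt\eta}
\]
converges in law in $C([0,T];\R^n)$ to the solution of
\begin{equation}\label{limit}
Z^\eps_t=\int_0^tM(X^\eps_s)Z^\eps_s\,ds+N_1(t)+N_2(t),
\end{equation}
where $N_1,N_2$ are independent Gaussian processes with the explicit covariances
\eqref{cov}. This is the main theorem of Hu and Li \cite[Proposition 2]{HL}. The
covariance formulas in their proof need a correction, explained in
Section \ref{remarks}(a).

Hu and Li combine the time discretization of Khasminskii \cite{K68} with the
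corrector method. The latter solves a Poisson equation in $y$ with $x$ as a parameter,
and takes two derivatives of the solution in $x$ from the theory of Pardoux and
Veretennikov \cite{PV}. Spiliopoulos \cite{S} had used that theory for general small
noise systems with a uniformly elliptic fast motion. R\"ockner and Xie \cite{RX}
dispense with discretization and lower the regularity of the coefficients. More
recently, degenerate fast motions were treated by Kassing and Miwa \cite{KM} (strong
averaging) and by Qian \cite{Q} (including normal deviations). These works allow much
more general fast dynamics than \eqref{system}, and each rests on the regularity of a
corrector in the slow parameter. For \eqref{system} the corrector can be written
explicitly, but one must still differentiate it in $x$, and then average the coupled
process a second time to find the quadratic variations.

We remove the coupling first. Let $\xi$ be the stationary Ornstein--Uhlenbeck process
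\begin{equation}\label{xi}
d\xi_t=-\delta^{-1}\xi_t\,dt+\sqrt{2/\delta}\;dW^1_t,
\qquad \xi_0\sim\gamma\ \text{ independent of }(W^1,W^2).
\end{equation}
It does not depend on $X$. Variation of constants shows that
$Y_t=\phi(X_t,\xi_t)+O(\delta)$ after an initial layer (Lemma \ref{decouple}). From
then on we only average \emph{nonrandom} functions of $(t,\xi_t)$. One estimate does
this, with no derivatives of the function (Lemma \ref{average}). It gives the rate of
convergence, the limiting covariances and the linear drift in \eqref{limit}.

The ingredients have precedents. Wang and Roberts \cite{WR} use stationary solutions
of the frozen equation, through random slow manifolds, to obtain a reduced slow equation
and its Gaussian fluctuations. Evaluating the oscillating term along the averaged
path is Khasminskii's approach to uncoupled systems \cite{K66}, \cite[Chapter 7]{FW}.
The identity in Lemma \ref{average} is a finite horizon form of Gordin's martingale
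approximation \cite{G}, and Pepin \cite[Theorem 2.1]{P} states it for smooth functions,
with applications to averaging. Our last step is a random version of the extended
continuous mapping theorem. The contribution here is to combine these with the direct
estimate of Lemma \ref{decouple}, so that no regularity theory for a corrector is required.

\subsection{Relation to stochastic compositional gradient descent.}
System \eqref{flow} is a diffusion model for the stochastic compositional gradient
descent (SCGD) iteration of Wang, Fang and Liu \cite{WFL},
\[
y_{k+1}=(1-\eps)y_k+\eps g_{w_k}(x_k),\qquad
x_{k+1}=x_k-\eta\,\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1}),
\]
whose aim is to minimize $\E f_v\circ\E g_w$. Hu and Li use their limit theorems to
compare \eqref{flow} with a continuous model of ordinary stochastic gradient descent
(SGD). We recover that comparison as a mean square bound.

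\medskip
\noindent\textbf{Organization.}
Sections \ref{averaging} and \ref{normal} prove the averaging principle and the normal
deviations. Section \ref{error} contains the comparison with SGD, and
Section \ref{remarks} discusses the covariances and the scope of the argument.

\medskip
\noindent\textbf{Notational conventions.}
Fix $T>0$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix,
$|\psi|_T=\sup_{t\le T}|\psi_t|$, and $\cC=C([0,T];\R^n)$. The $L^p$ norm of a random
variable is $\|\cdot\|_p$, and for a process we put $\|U\|_{p,T}=\|\,|U|_T\|_p$. The
filtration $(\mathcal F_t)$ is generated by $\xi_0,W^1,W^2$. Constants $C$ depend only
on $T,m,n,y_0$ and the bounds in (H1), never on $\eps$ or $\eta$. We abbreviate
Burkholder--Davis--Gundy to BDG.

\section{Convergence to the averaged motion: Averaging principle.}\label{averaging}

Until Proposition \ref{prop1} we assume $\delta\le1$. By (H1), for $q=\phi,F,G$,
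\begin{equation}\label{lip}
|q(x,z)-q(x',z)|\le C(1+|z|)\,|x-x'| .
\end{equation}
In particular $\overline F$ is Lipschitz. Since $|\sigma|\le C\sqrt\eps$, we also have
\begin{equation}\label{osc}
|F(x,z)-\overline F(x)|\le C\sqrt\eps\,(1+|z|).
\end{equation}

The first lemma eliminates the fast motion.

\begin{lemma}\label{decouple}
The difference $D_t=Y_t-\phi(X_t,\xi_t)$ satisfies
$\|D_t\|_4\le C(e^{-t/\delta}+\delta)$.
\end{lemma}

\begin{proof}
Let $0\le s\le t\le s+\delta$. The coefficients of $X$ are bounded and $\eta\le\delta$,
so BDG gives
\begin{equation}\label{incr}
\|X_t-X_s\|_8\le C(\delta+\sqrt{\eta\delta})\le C\delta .
\end{equation}
Variation of constants in \eqref{system} and \eqref{xi} gives
\begin{align*}
Y_t-\phi(X_s,\xi_t)=e^{-(t-s)/\delta}D_s
&+\frac1\delta\int_s^te^{-(t-r)/\delta}\,[B_1(X_r)-B_1(X_s)]\,dr\\
&+\sqrt{\frac2\delta}\int_s^te^{-(t-r)/\delta}\,[\sigma(X_r)-\sigma(X_s)]\,dW^1_r .
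\end{align*}
By \eqref{incr} and BDG, the last two terms have $L^4$ norm at most $C\delta$. So does
$\phi(X_t,\xi_t)-\phi(X_s,\xi_t)$, by \eqref{lip}, \eqref{incr} and H\"older's
inequality. Hence
\[
\|D_t\|_4\le e^{-(t-s)/\delta}\|D_s\|_4+C\delta .
\]
Going back from any $t$ to $0$ in steps of length $\delta$, the last one possibly
shorter, we get
$\|D_t\|_4\le e^{-t/\delta}\|D_0\|_4+C\delta\sum_{k\ge0}e^{-k}$.
\end{proof}

The transition operator of $\xi$ over a time $\delta\tau$ is given by Mehler's formula
\[
P_\tau h(z)=\int h\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,z'\big)\,\gamma(dz').
\]
If $h$ is continuous with at most linear growth, then $P_\tau h(z)$ is smooth for
$\tau>0$ and solves $\partial_\tau P_\tau h=(\Delta-z\cdot\nabla)P_\tau h$.
Differentiating the Gaussian kernel gives
\begin{equation}\label{grad}
\nabla P_\tau h(z)=\rho(\tau)\int h\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,z'\big)\,(z')^T\gamma(dz'),
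\end{equation}
where $\rho(\tau)=(e^{2\tau}-1)^{-1/2}$ is integrable on $(0,\infty)$.

The second lemma is the only averaging estimate we need.

\begin{lemma}\label{average}
Let $h_t(z)$ be a nonrandom continuous function on $[0,T]\times\R^m$, with values in a
Euclidean space, such that $|h_t(z)|\le a(1+|z|)$. Put
\[
K_h(t,z)=\int_0^{(T-t)/\delta}\nabla P_\tau h_{t+\delta\tau}(z)\,d\tau .
\]
Then $|K_h(t,z)|\le Ca(1+|z|)$ and
\begin{equation}\label{mart}
\int_0^t[h_s(\xi_s)-\overline{h_s}\,]\,ds=\sqrt{2\delta}\int_0^tK_h(s,\xi_s)\,dW^1_s+R_t,
\qquad \|R\|_{4,T}\le Ca\,\delta^{3/4}.
\end{equation}
In particular,
\begin{equation}\label{lln}
\Big\|\int_0^{\,\cdot}[h_s(\xi_s)-\overline{h_s}\,]\,ds\Big\|_{4,T}\le Ca\sqrt\delta .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\overline{h_s}=0$. By \eqref{grad},
$|\nabla P_\tau h_s(z)|\le Ca\rho(\tau)(1+|z|)$, which bounds $K_h$. As $P_\tau h_s$ has
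$\gamma$--mean zero, the mean value theorem gives
$|P_\tau h_s(z)|\le Ca\rho(\tau)(1+|z|^2)$. Thus
\[
u(t,z)=\int_0^{(T-t)/\delta}P_\tau h_{t+\delta\tau}(z)\,d\tau
\]
is continuous and $|u(t,z)|\le Ca(1+|z|^2)$.

Fix $s\in(0,T]$. For $t<s$, It\^o's formula applied to $P_{(s-t)/\delta}h_s(\xi_t)$ gives
\[
\E[h_s(\xi_s)\mid\mathcal F_t]=P_{s/\delta}h_s(\xi_0)
+\sqrt{\frac2\delta}\int_0^{t\wedge s}\nabla P_{(s-r)/\delta}h_s(\xi_r)\,dW^1_r .
\]
The left side is bounded in $L^2$, uniformly in $s$ and $t$. By It\^o's isometry the
identity therefore extends to $t\ge s$, and the integrand is square integrable in
$(\omega,r,s)$. So we may integrate over $s\in(0,T]$ and use the stochastic Fubini
theorem:
\[
\int_0^th_s(\xi_s)\,ds+\delta\,u(t,\xi_t)
=\delta\,u(0,\xi_0)+\sqrt{2\delta}\int_0^tK_h(r,\xi_r)\,dW^1_r .
\]
This is \eqref{mart} with $R_t=\delta[u(0,\xi_0)-u(t,\xi_t)]$. The process $\xi$ is
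stationary and the law of $(\xi_{\delta\tau})_{\tau\le1}$ does not depend on $\delta$.
Covering $[0,T]$ by intervals of length $\delta$, we find
\[
\E|R|_T^4\le Ca^4\delta^4\Big(\frac T\delta+1\Big)\,\E\sup_{t\le\delta}(1+|\xi_t|^2)^4
\le Ca^4\delta^3 .
\]
Finally, \eqref{lln} follows from \eqref{mart} and BDG.
\end{proof}

We now rewrite the equation for $Z$. Split $B_2(X_s,Y_s)-\overline F(X^\eps_s)$ as
\[
[F(X_s,\xi_s)-F(X^\eps_s,\xi_s)]
+[F(X^\eps_s,\xi_s)-\overline F(X^\eps_s)]
+[B_2(X_s,Y_s)-F(X_s,\xi_s)].
\]
The first term equals $\sqrt\eta\,b^\eta(s,Z_s,\xi_s)$, where
\[
b^\eta(s,\zeta,z)=\frac{F(X^\eps_s+\sqrt\eta\,\zeta,z)-F(X^\eps_s,z)}{\sqrt\eta}.
\]
To the second we apply \eqref{mart} with
$h_s(z)=F(X^\eps_s,z)-\overline F(X^\eps_s)$. By \eqref{osc} we may take
$a=C\sqrt\eps$, so that $V^\eta=\sqrt{2/\eps}\,K_h$ satisfies
$|V^\eta(s,z)|\le C(1+|z|)$. The third term is at most $C|D_s|$, and
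$\int_0^T\|D_s\|_4\,ds\le C\delta$ by Lemma \ref{decouple}. Therefore
\begin{equation}\label{Zeq}
Z_t=\int_0^tb^\eta(s,Z_s,\xi_s)\,ds+N^\eta(t),\qquad N^\eta=N^\eta_1+N^\eta_2+R^\eta,
\end{equation}
where
\begin{gather}
N^\eta_1(t)=\int_0^tV^\eta(s,\xi_s)\,dW^1_s,\qquad
N^\eta_2(t)=\int_0^t\Sigma_2(X_s,Y_s)\,dW^2_s,\notag\\
\|R^\eta\|_{4,T}\le C\,\frac{\sqrt\eps\,\delta^{3/4}+\delta}{\sqrt\eta}
=C\Big(\delta^{1/4}+\frac{\sqrt\eta}{\eps}\Big).\label{rem}
\end{gather}

We solve \eqref{Zeq} path by path. By \eqref{lip}, the function $b^\eta(s,\cdot,z)$ has
Lipschitz constant $C(1+|z|)$, and it vanishes at $0$. So for each $\psi\in\cC$ the
equation
\[
\zeta_t=\int_0^tb^\eta(s,\zeta_s,\xi_s)\,ds+\psi_t
\]
has a unique solution $\zeta=S^\eta\psi\in\cC$. The random map $S^\eta$ satisfies
$S^\eta0=0$ and $S^\eta N^\eta=Z$. By Gronwall's inequality, for all $\psi,\psi'\in\cC$,
\begin{equation}\label{gron}
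|S^\eta\psi-S^\eta\psi'|_T\le\Lambda\,|\psi-\psi'|_T,\qquad
\Lambda=\exp\Big(C\int_0^T(1+|\xi_s|)\,ds\Big).
\end{equation}
Jensen's inequality in the time variable gives
$\E\Lambda^4\le\E\,e^{4CT(1+|\xi_0|)}$, so $\|\Lambda\|_4\le C$.

\begin{proposition}\label{prop1}
Under \textup{(H1)}, for all $\eps,\eta\in(0,1]$,
\[
\E\sup_{t\le T}|X_t-X^\eps_t|^2\le C\Big(\frac{\eta^2}{\eps^2}+\eta\Big).
\]
\end{proposition}

\begin{proof}
The left side is at most $C$ because the coefficients are bounded. This settles the
case $\delta>1$. If $\delta\le1$, then \eqref{gron}, BDG and \eqref{rem} give
\[
\|Z\|_{2,T}\le\|\Lambda\|_4\,\|N^\eta\|_{4,T}\le C\big(1+\sqrt\eta/\eps\big).
\]
Square this and multiply by $\eta$.
\end{proof}

Since $\min(1,\delta^2+\eta)\le2\eta/\eps$, the bound
$C\eps^{-1}(\ln\eta^{-1})^{-1/4}$ of \cite[Proposition 1]{HL} follows as well.

\section{The Gaussian limit: Normal deviations.}\label{normal}

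In this section $\eps$ is fixed and $\eta\to0$, so that $\delta\to0$. Define
\begin{equation}\label{V}
V(x,z)=\sqrt{\frac2\eps}\int_0^\infty\nabla P_\tau[F(x,\cdot)](z)\,d\tau .
\end{equation}
By \eqref{grad}, $V$ is bounded and continuous. Let $N_1,N_2$ be independent continuous
centered Gaussian processes with independent increments and
\begin{equation}\label{cov}
\operatorname{Cov}N_1(t)=\int_0^t\overline{VV^T}(X^\eps_s)\,ds,\qquad
\operatorname{Cov}N_2(t)=\int_0^t\overline{GG^T}(X^\eps_s)\,ds .
\end{equation}

We use the martingale central limit theorem in the following form
\cite[Theorem 7.1.4]{EK}. Consider continuous martingales in $\R^d$ starting at $0$,
whose quadratic variation matrices converge in probability, for each $t$, to a
continuous nonrandom function $A(t)$. Then they converge in law in $C([0,T];\R^d)$ to the
centered Gaussian process with independent increments and covariance $A(t)$.

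\begin{lemma}\label{noise}
The process $N^\eta$ converges in law in $\cC$ to $N=N_1+N_2$.
\end{lemma}

\begin{proof}
Since $F$ is bounded and continuous, \eqref{grad} shows that $V^\eta$ is bounded
uniformly in $\eta$. By dominated convergence it also shows that
$V^\eta(s,z)\to V(X^\eps_s,z)$ for $s<T$. Each $\xi_s$ has law $\gamma$, so
\[
\E\int_0^T|V^\eta(s,\xi_s)-V(X^\eps_s,\xi_s)|\,ds\to0 .
\]
By \eqref{lip}, Lemma \ref{decouple} and Proposition \ref{prop1},
\[
\E\int_0^T|\Sigma_2(X_s,Y_s)-G(X^\eps_s,\xi_s)|\,ds
\le C\int_0^T\big(\|D_s\|_1+\|X_s-X^\eps_s\|_2\big)\,ds\to0 .
\]
All four matrices are bounded. Hence, up to errors tending to $0$ in $L^1$, the
quadratic variations of $N^\eta_1$ and $N^\eta_2$ are
\[
\int_0^t(VV^T)(X^\eps_s,\xi_s)\,ds\qquad\text{and}\qquad\int_0^t(GG^T)(X^\eps_s,\xi_s)\,ds .
\]
By \eqref{lln} these converge in probability to the matrices in \eqref{cov}. The cross
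variation is zero because $W^1$ and $W^2$ are independent. Thus $(N^\eta_1,N^\eta_2)$
converges in law to $(N_1,N_2)$, while $\|R^\eta\|_{4,T}\to0$ by \eqref{rem}.
\end{proof}

\begin{proposition}\label{prop2}
Assume \textup{(H1)} and \textup{(H2)}, and fix $\eps$. As $\eta\to0$, the process
$Z=(X-X^\eps)/\sqrt\eta$ converges in law in $C([0,T];\R^n)$ to the solution $Z^\eps$
of \eqref{limit}, with $N_1,N_2$ as in \eqref{cov}.
\end{proposition}

\begin{proof}
For $\psi\in\cC$ let $S\psi$ be the solution of
$\zeta_t=\int_0^tM(X^\eps_s)\zeta_s\,ds+\psi_t$. Then $S$ is a bounded linear operator
on $\cC$, so by Lemma \ref{noise} $SN^\eta$ converges in law to $SN=Z^\eps$. Since
$Z=S^\eta N^\eta$, it suffices to show that $|S^\eta N^\eta-SN^\eta|_T\to0$ in
probability.

First fix a nonrandom $\psi\in\cC$ and put $\zeta=S\psi$. The function
$h_s(z)=b^\eta(s,\zeta_s,z)$ satisfies the assumptions of Lemma \ref{average} with
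$a=C|\zeta|_T$, which does not depend on $\eta$. By (H2),
\[
\overline{h_s}=\frac{\overline F(X^\eps_s+\sqrt\eta\,\zeta_s)-\overline F(X^\eps_s)}{\sqrt\eta}
\longrightarrow M(X^\eps_s)\zeta_s
\]
pointwise and boundedly. By \eqref{lln}, the process
\[
e^\eta_t=\int_0^t[\,b^\eta(s,\zeta_s,\xi_s)-M(X^\eps_s)\zeta_s]\,ds
\]
therefore satisfies $\|e^\eta\|_{4,T}\to0$. By its definition,
$\zeta=S^\eta(\psi-e^\eta)$. So \eqref{gron} gives
\begin{equation}\label{pointwise}
\|S^\eta\psi-S\psi\|_{2,T}\le\|\Lambda\|_4\,\|e^\eta\|_{4,T}\to0 .
\end{equation}

Now take a dense sequence $\psi^1,\psi^2,\dots$ in $\cC$ and put
$d_k(\psi)=\min_{i\le k}|\psi-\psi^i|_T$. Comparing $N^\eta$ with the nearest of
$\psi^1,\dots,\psi^k$, we obtain from \eqref{gron}
\[
|S^\eta N^\eta-SN^\eta|_T\le(\Lambda+\|S\|)\,d_k(N^\eta)+\sum_{i\le k}|S^\eta\psi^i-S\psi^i|_T .
\]
The sum tends to $0$ in $L^2$ by \eqref{pointwise}. Moreover $\Lambda\ge1$, and
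$1\wedge d_k$ is bounded and continuous on $\cC$. The Cauchy--Schwarz inequality and
Lemma \ref{noise} thus give
\[
\limsup_{\eta\to0}\E\big[1\wedge|S^\eta N^\eta-SN^\eta|_T\big]
\le C\lim_{\eta\to0}\|1\wedge d_k(N^\eta)\|_2=C\,\|1\wedge d_k(N)\|_2 .
\]
The right side tends to $0$ as $k\to\infty$, by dominated convergence.
\end{proof}

\section{Comparison of SCGD with SGD: An error estimate.}\label{error}

Let $B_0(x)=B_2(x,B_1(x))=F(x,0)$. If $v$ and $w$ are independent, then
$B_0=-\nabla(\E f_v\circ\E g_w)$. Following \cite[Section 4]{HL}, consider the gradient
flow and the continuous SGD model
\[
dX^0_t=B_0(X^0_t)\,dt,\qquad
d\widetilde X_t=B_0(\widetilde X_t)\,dt+\sqrt\eta\,dZ^\eps_t,\qquad
X^0_0=\widetilde X_0=x_0 .
\]

\begin{corollary}
Under \textup{(H1)} and \textup{(H2)}, for any coupling of $X$ and $\widetilde X$,
\[
\|X-X^0\|_{2,T}+\|X-\widetilde X\|_{2,T}\le C\Big(\sqrt\eps+\sqrt\eta+\frac\eta\eps\Big).
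\]
\end{corollary}

\begin{proof}
By \eqref{osc} at $z=0$ and Gronwall's inequality, $|X^\eps-X^0|_T\le C\sqrt\eps$. In
\eqref{V} we may replace $F$ by $F-\overline F$, so \eqref{osc} and \eqref{grad} give
$|V|\le C(1+|z|)$. Also $|G|+|M|\le C$. Hence $\|Z^\eps\|_{2,T}\le C$, and Gronwall's
inequality gives $\|\widetilde X-X^0\|_{2,T}\le C\sqrt\eta$. Now apply
Proposition \ref{prop1}.
\end{proof}

Suppose that $B_0$ is the negative gradient of an objective that is $\kappa$--strongly
convex on a ball centered at its minimizer $x^*$ and containing $x_0$. Then
$|X^0_T-x^*|\le e^{-\kappa T}|x_0-x^*|$. So, once $\eps$ and $\eta/\eps$ are small, both
$X$ and $\widetilde X$ reach a prescribed mean square accuracy at a time $T$ that does
not depend on the step sizes.

\section{Remarks and scope.}\label{remarks}

(a) \emph{The covariances.} Suppose $\Sigma_1(x)$ is invertible, and let $U(x,y)$ be the
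corrector of \cite[Section 3]{HL}. In our notation
\[
U(x,\phi(x,z))=-\int_0^\infty P_\tau[F(x,\cdot)-\overline F(x)](z)\,d\tau ,
\]
so $V=-(\nabla_yU)\Sigma_1$ at $y=\phi(x,z)$. The integrands in \eqref{cov} are therefore
\[
\overline{VV^T}=\int(\nabla_yU)A_1(\nabla_yU)^T\,d\mu^{x,\eps},\qquad
\overline{GG^T}=\int A_2\,d\mu^{x,\eps}.
\]
These averages of products have the same form as the covariance in
\cite[Theorem 3.1]{S}. Lemma 3.4 of \cite{HL} and the proof of Proposition 2 there
display instead the products of averages $\overline V\,\overline V^{\,T}$ and
$\overline G\,\overline G^{\,T}$. By Jensen's inequality, the two versions agree at $x$
only if $V(x,\cdot)$ and $G(x,\cdot)$ are constant.

For a direct check, take $m=n=1$, $B_1=B_2=0$, $\Sigma_1=1$ and $\Sigma_2=2+\sin y$. Then
$Z_t=\int_0^t(2+\sin Y_s)\,dW^2_s$ is bounded in $L^4$, and It\^o's isometry gives
\[
\E Z_t^2\to t\Big(4+\frac{1-e^{-\eps}}2\Big).
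\]
This matches \eqref{cov}, whereas the product of averages gives $4t$.

(b) \emph{The assumptions.} Hu and Li also assume that $A_1$ and $A_2$ are nondegenerate
everywhere. This cannot hold if the $g_w$ have a common compact support, since $A_1$
vanishes outside it. Our proof uses neither nondegeneracy nor compact support. The
restriction $\eps\le1$ can be replaced by any fixed upper bound, which only changes the
constants.

(c) \emph{The role of linearity.} The simplification depends on the form of
\eqref{flow}. The fast drift is $-y$ plus a function of $x$, and the fast noise does not
depend on $y$. This is why the single process $\xi$ yields stationary solutions
$\phi(x,\xi_t)$ of all the frozen equations at once. We make no claim about the general
fast motions of \cite{KM,Q,RX,S}.

\appendix

\section{Verification of the assumptions.}\label{app}

In the setting of \cite{HL} the derivatives of $f_v$ and $g_w$ up to order four are
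bounded. We take the bounds to be uniform in $(v,w)$, as is implicit there. Then
$B_1,B_2,A_1,A_2$ belong to $C^2_b$, the class of functions that are bounded and
continuous together with their first two derivatives.

\begin{lemma}
If $B_1,B_2,A_1,A_2\in C^2_b$, then \textup{(H1)} and \textup{(H2)} hold with
$\Sigma_i=A_i^{1/2}$. A solution of \eqref{system} with any other choice of square roots
has the same law.
\end{lemma}

\begin{proof}
The symmetric square root of a nonnegative definite matrix function with bounded second
derivatives is Lipschitz \cite[Theorem 5.2.3]{SV}. This gives (H1). The martingale
problem of an equation with Lipschitz coefficients has a unique solution
\cite[Section 5.3]{EK}, and that of \eqref{system} involves $\Sigma_i$ only through
$A_i$. This gives the last assertion.

For (H2), write $\overline F(x)=\Psi\big(x,B_1(x),\frac\eps2A_1(x)\big)$, where
\[
\Psi(x,y,A)=\int B_2(x,y+A^{1/2}z)\,\gamma(dz),\qquad A\ge0 .
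\]
The derivatives of $\Psi$ in $(x,y)$ exist and are continuous in $(x,y,A)$. For the
dependence on $A$ we use the classical Gaussian interpolation. Let $\Gamma,\Gamma'$ be
independent centered Gaussian vectors with covariances $A,A'$, and put
$\Gamma_\theta=\sqrt{1-\theta}\,\Gamma+\sqrt\theta\,\Gamma'$. Differentiating
$\E B_2(x,y+\Gamma_\theta)$ in $\theta$ and integrating by parts, we get
\[
\Psi(x,y,A')-\Psi(x,y,A)=\frac12\sum_{i,j}(A'-A)_{ij}
\int_0^1\E\,\partial_{y_i}\partial_{y_j}B_2(x,y+\Gamma_\theta)\,d\theta .
\]
The integrals are continuous in $(x,y,A,A')$, also at singular matrices. By the chain
rule $\overline F$ is continuously differentiable, with
\[
\partial_{x_k}\overline F=\int\Big[\partial_{x_k}B_2+(\nabla_yB_2)\,\partial_{x_k}B_1
+\frac\eps4\sum_{i,j}\partial_{x_k}(A_1)_{ij}\,\partial_{y_i}\partial_{y_j}B_2\Big]\,d\mu^{x,\eps}.
\qedhere
\]
\end{proof}

\end{document}
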